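# The Cost of Limited Memory in Computing Dominant Singular Subspaces of Matrices with Repeated Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limited memory solvers for dominant singular value decompositions (SVDs) store a few blocks of vectors and aim to compete with the Lanczos method. We prove that no solver with so little storage can match, on every matrix, the superlinear convergence that the Lanczos method has in exact arithmetic. The solver may be randomized and nonlinear, and it may know the spectrum. We require only that it access the $n\times n$ matrix through exact block products and keep $M$ bits between products. For an explicit family of spectra with relative gap $\gamma$ and high multiplicities, the number of block products needed to find the dominant $k$-dimensional subspace is

$$\Theta\left(\gamma^{-1/4}\sqrt{\log n}+\gamma^{-1/2}\,\frac{kn\log n}{M}\right).$$

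This holds for small $\gamma$ and block width $\ell\ge k$, when $(\ell/\sqrt\gamma)^3\le n\le 2^{1/\sqrt\gamma}$ and $M$ exceeds a constant multiple of $n\ell\log n$. For a second family, matching the finite termination of the Lanczos method within a constant factor requires $\Omega(n^{3/2})$ bits. Both results also hold for positive definite linear systems. The proof converts a solver into a polynomial whose logarithm has total variation controlled by the number of bits that the solver writes.

**Keywords.** dominant singular value decomposition, limited memory, Krylov subspace, superlinear convergence, lower bounds

## 1 Introduction

Large singular value problems are usually solved by methods that multiply the matrix by one block of vectors at a time. Such a method consumes two resources: block products, and the storage that carries information from one product to the next. This paper studies how much of the first must be spent to save the second.

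For $A\in\mathbb R^{n\times n}$ and $k\ll n$, the dominant left singular subspace is spanned by a solution of

$$\max_{X\in\mathbb R^{n\times k}}\ \|A^{\mathrm T}X\|_{\mathrm F}^2,\quad\text{s.t. } X^{\mathrm T}X=I. \tag{1}$$

The solver LMSVD of Liu, Wen and Zhang [11] maximizes (1) over the span of the current block and $p$ earlier blocks. Knyazev's LOBPCG [10] uses a related three-block subspace, and a recent variant of the Lanczos method saves storage by compressing its basis [4]. The experiments in [11] find LMSVD with $p=3$ competitive with Lanczos codes in running time across many singular value distributions, although it uses more matrix-vector products. It is natural to ask whether a well designed solver with a short memory can always converge about as fast as the Lanczos method.

If only the relative gap $\gamma=1-\sigma_{k+1}/\sigma_k$ is prescribed, memory brings no advantage in high dimension. Chebyshev acceleration needs $O(\gamma^{-1/2}\log n)$ block products, and this matches lower bounds that allow unlimited storage [18]. See [2, 7] for related bounds on low-rank approximation and linear systems.

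The real advantage of the Lanczos and conjugate gradient (CG) methods is that they exploit the whole spectrum. In exact arithmetic, they remove an outlying eigenvalue in one step, whatever its multiplicity [1], and they do so with short recurrences. In finite precision, they behave as though each eigenvalue had been replaced by a small cluster [9]. Musco, Musco and Sidford [13] showed that this replacement can greatly increase the polynomial degree required. These results concern particular recurrences and polynomial bounds. They leave open whether some other method could recover the exact-arithmetic rate with a few vectors of ordinary word length.

We show that no method based on matrix products can do so, and for an explicit family of spectra we determine the loss up to constant factors.

### 1.1 Contributions

We allow any solver that accesses the matrix through exact block products of width $\ell$ and keeps $M$ bits between them. Our matrices have a prescribed spectrum with high multiplicities, and unknown singular vectors. There are three results.

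1. *A reduction to polynomials* (Theorem 3.1). If the unwanted singular values have multiplicities sufficiently larger than the number of matrix-vector products and than $\log n$, then every successful solver yields a scalar polynomial filter whose logarithm has controlled total variation. This gives a lower bound for any such spectrum.

2. *A sharp tradeoff* (Theorem 4.1). For an explicit spectrum with $\gamma=N^{-2}$, the optimal number of block products is $\Theta(\sqrt{N\log n}+knN\log n/M)$. This holds for large $N$ when $(\ell N)^3\le n\le2^N$ and $M\ge C_0n\ell\log n$. Thus storage for $p$ blocks of width $k$, with words of order $\log n$ bits, permits $\Theta(N/p)$ products until the unrestricted optimum is reached.

3. *The cost of finite termination* (Theorem 4.2). For an explicit spectrum with $O(N)$ distinct values and gap of order $N^{-4}$, a solver that uses $O(N)$ matrix-vector products needs $\Omega(nN)$ bits, provided $n$ is at least a large multiple of $N^2$. The required memory can therefore be of order $n^{3/2}$.

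All three results also hold for positive definite linear systems, that is, for minimizing convex quadratics with a gradient oracle.

Woodworth and Srebro [19] asked how memory affects oracle complexity. Tradeoffs were then proved for nonsmooth convex functions [12, 3]. They are also known for regression from a stream of random measurements [17, 14], where the algorithm cannot choose its queries. To our knowledge, no earlier result shows that a polynomially superlinear number of bits is needed for optimal matrix-vector complexity on a class of polynomially conditioned eigenvalue problems or linear systems. Our classes are defined by the whole spectrum. We claim no such separation for the class of all matrices with a given gap.

Several ingredients are borrowed. The passage from adaptive queries to Gaussian Krylov spaces is a variant of the reduction of Chewi et al. [5], also used in [2, 7]. Counting memory states is a standard device, and logarithmic potentials appear in the degree bound of [13]. The new step is to show that the state count controls the determinant of a matrix pencil, and that this determinant controls the variation of a scalar polynomial.

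### 1.2 Organization

Section 2 defines the model and gives the algorithm that attains the tradeoff. Section 3 proves the general lower bound. Section 4 applies it to two families of matrices and to LMSVD, and Section 5 concludes.

### 1.3 Notations

The norm $\|\cdot\|$ is the Euclidean or spectral norm, and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A Gaussian matrix has independent standard normal entries. We write $\mathbf{var}(f)$ for the total variation of $f$ on $[0,1]$, and $T_r$ for the Chebyshev polynomial of degree $r$.

## 2 Limited Memory Solvers

### 2.1 Motivation and Framework

Let $\Lambda$ be a finite set of positive numbers with $\max\Lambda=1$ and $\gamma:=\min\Lambda\le1/2$. Fix a diagonal matrix $D\in\mathbb R^{n\times n}$ whose nonzero eigenvalues form the set $\Lambda$, each $\lambda\in\Lambda$ having multiplicity $d_\lambda\ge d$. The input is

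$$K=UDU^{\mathrm T},$$

where $D$ is known and the orthogonal matrix $U$ is unknown. We consider two problems.

**Problem S.** The matrix $D$ has exactly $k$ zero eigenvalues, and $A=I-K$. Then $\sigma_1(A)=\dots=\sigma_k(A)=1$ and $\sigma_{k+1}(A)=1-\gamma$. Let $U_k$ consist of the columns of $U$ that span $\ker K$. Find $X\in\mathbb R^{n\times k}$ with

$$X^{\mathrm T}X=I,\qquad \|U_k^{\mathrm T}X\|_{\mathrm F}^2\ge k/2. \tag{2}$$

**Problem L.** The matrix $D$ is nonsingular, and a unit vector $b$ is available at no memory cost. Find $x$ with $\|b-Kx\|\le n^{-1/2}$. For this problem we set $k=1$.

Requirement (2) is weak. Every feasible point of (1) with value at least $(1-\gamma/2)k$ satisfies it. Products with $A$, $A^{\mathrm T}$ and $K$ carry the same information, so we state the model in terms of $K$.

> **Algorithm 1: Framework for a solver with $R\ge1$ rounds, width $\ell\ge k$ and $M$ bits**
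>
> Draw a random seed $\theta$, and set $S^{(0)}=0\in\{0,1\}^M$.
>
> **for** $i=1,\dots,R$ **do**
> - Choose $X^{(i)}=\mathcal Q_i(S^{(i-1)},\theta)\in\mathbb R^{n\times\ell}$.
> - Store $S^{(i)}=\mathcal U_i(S^{(i-1)},KX^{(i)},\theta)\in\{0,1\}^M$.
>
> Output $\mathcal Q_{R+1}(S^{(R)},\theta)\in\mathbb R^{n\times k}$.

The maps $\mathcal Q_i$ and $\mathcal U_i$ are arbitrary measurable functions, which may depend on $D$ and $b$. Neither the seed nor the workspace used within a round is charged. The case $M=\infty$ places no restriction on the state. A solver *solves* a problem if it succeeds with probability at least $1/2$ for every $U$.

Memory has to be counted in bits in a model this general, since a single real number could encode the entire history.

### 2.2 Algorithm Details

Our main family of spectra is $\Lambda_N=\{\lambda_0,\dots,\lambda_N\}$, where $N\ge2$ and

$$\lambda_j=\frac1{1+(N^2-1)\sin^2(\pi j/2N)}. \tag{3}$$

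These are the eigenvalues of a scaled resolvent of the periodic one-dimensional discrete Laplacian. They decrease from $1$ to $\gamma=N^{-2}$. Since $j/N\le\sin(\pi j/2N)\le\pi j/2N$,

$$\frac1{4j^2}\le\lambda_j\le\frac1{j^2},\qquad 1\le j\le N. \tag{4}$$

Fix $1\le J\le N$. We apply the heavy-ball iteration [15] tuned to $[\gamma,\lambda_J]$, with parameters

$$\alpha=\frac4{(\sqrt{\lambda_J}+\sqrt\gamma)^2},\qquad \rho=\frac{\sqrt{\lambda_J}-\sqrt\gamma}{\sqrt{\lambda_J}+\sqrt\gamma}\le e^{-J/N}.$$

As in [1], each larger eigenvalue $\lambda_j$ is removed by a factor $I-K/\lambda_j$. Rounding errors bring its component back, so the factor must be repeated. This imitates the repeated Ritz values of finite precision CG [9].

Larger eigenvalues need more frequent attention. For $0\le j<J$, let $\tau_j$ be the least power of two with $\tau_j\ge2\sqrt{J(j+1)}$. Then $\sum_{j<J}1/\tau_j\le1$. We choose pairwise disjoint residue classes $a_j \bmod \tau_j$ in order of increasing $j$. This is possible because the earlier classes are unions of classes modulo $\tau_j$ and have total density less than one.

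### 2.3 Algorithm Statement

Let $\mathrm{fl}$ round every entry to a nearest multiple of a number $u>0$.

> **Algorithm 2: Heavy-ball iteration with scheduled annihilation**
>
> For Problem S, draw a Gaussian $G\in\mathbb R^{n\times k}$, and set $B=0$ and $X=X_-=\mathrm{fl}(G)$.
> For Problem L, set $B=b$ and $X=X_-=0$.
>
> **for** $t=1,\dots,t_*$ **do**
> - If $t\equiv a_j \pmod{\tau_j}$ for some $j<J$, set $X\leftarrow\mathrm{fl}(X+(B-KX)/\lambda_j)$ and $X_-\leftarrow\mathrm{fl}(X_-+(B-KX_-)/\lambda_j)$.
> - Set $(X,X_-)\leftarrow\big(\mathrm{fl}(X+\alpha(B-KX)+\rho^2(X-X_-)),\ X\big)$.
>
> Output an orthonormal basis for the range of $X$ in Problem S, or $X$ itself in Problem L.

### 2.4 Complexity

**Proposition 2.1.** *Let $\Lambda=\Lambda_N$, $k\le n^{1/3}$ and $1\le J\le N$. For suitable $t_*$ and $u$, Algorithm 2 uses*

$$O\big(J+(N/J)\log n\big)\ \text{ products of width } k\qquad\text{and}\qquad O\big(nk(J+\log n)\big)\ \text{ bits}.$$

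*In Problem L, its residual has norm at most $1/n$. In Problem S, with probability at least $1-2n^{-1/2}$, the largest principal angle between its output and $\ker K$ has sine at most $1/n$.*

*Proof.* Put $X_*=U_kU_k^{\mathrm T}G$ in Problem S and $X_*=K^{-1}b$ in Problem L, so that $KX_*=B$. Without rounding, iteration $t$ acts on the component of $(X-X_*,X_--X_*)$ at eigenvalue $\lambda$ by the matrix

$$\eta_t(\lambda)\Psi(\lambda),\qquad \Psi(\lambda)=\begin{pmatrix}1+\rho^2-\alpha\lambda&-\rho^2\\1&0\end{pmatrix}.$$

Here $\eta_t(\lambda)$ is $1$ or the scheduled factor $1-\lambda/\lambda_j$. We bound a product of $r\ge1$ consecutive such matrices.

For $\lambda\in\{0\}\cup[\gamma,\lambda_J]$, we have $0\le\eta_t\le1$ and $\|\Psi\|\le3$. The spectral radius of $\Psi$ is $1$ at zero and $\rho$ on $[\gamma,\lambda_J]$. By the Schur form, the product has norm at most $4r$ at zero, and at most $4re^{-(r-1)J/N}$ on $[\gamma,\lambda_J]$.

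For $\lambda=\lambda_j$ with $j<J$, put $y=(j+1)/J$. By (4), $\lambda_j/\lambda_J\le16y^{-2}$. Hence

$$\|\eta_t(\lambda_j)\Psi(\lambda_j)\|\le7(\lambda_j/\lambda_J)^2\le1792\,y^{-4}.$$

The product vanishes when $r\ge\tau_j$, and $\tau_j\le4J\sqrt y\le4J$. For smaller $r$, its norm is at most

$$\exp\Big(4J\sqrt y\,\big(\log1792+4\log(1/y)\big)\Big)\le e^{42J}.$$

In Problem S, we have $\|G\|_{\mathrm F}\le n$ except with probability $k/n$, by Markov's inequality. Also $\sigma_{\min}(U_k^{\mathrm T}G)\ge1/n$ except with probability $k^{3/2}/n$. Indeed, if this fails, some column of the Gaussian matrix $U_k^{\mathrm T}G$ lies within $\sqrt k/n$ of the span of the others. Assume that both inequalities hold.

Before rounding, the initial error has norm at most $2n^2$ and no component in $\ker K$. Taking $t_*=4J+\lceil C(N/J)\log n\rceil$ therefore makes the final error at most $n^{-3}/2$ in exact arithmetic.

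The initial rounding, and the rounding within any one iteration, each contribute an error of norm at most $n^{O(1)}u$. By the product bounds, their total effect at any time is at most $e^{42J}n^{O(1)}u$. Choose $u=e^{-42J}n^{-C}$ with $C$ large enough that this is below $n^{-3}/2$. Every stored entry then has magnitude at most $e^{42J}n^{O(1)}$, and so needs $O(J+\log n)$ bits.

At termination $\|X-X_*\|\le n^{-3}$, which proves the claim for Problem L. In Problem S, the sine is at most $n^{-3}/(n^{-1}-n^{-3})\le1/n$. Each iteration uses at most three products. □

Without rounding, the iterates lie in a block Krylov space of depth $O(t_*)$. Suppose that $2N\le n\le2^N$, and take $J=\lceil\sqrt{N\log n}\rceil$. By their optimality properties, block Lanczos and CG in exact arithmetic then solve Problems S and L in $O(\sqrt{N\log n})$ steps, without knowing the spectrum.

## 3 Lower Bound Analysis

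We first collect some classical facts and describe what any solver can compute. We then add the memory constraint.

### 3.1 Preliminaries

**Gaussian matrices** [6]. For an $a\times a'$ Gaussian matrix $G$ and $t\ge0$, the inequality $\|G\|\le\sqrt a+\sqrt{a'}+t$ fails with probability at most $e^{-t^2/2}$. If $a\ge a'$, the same is true of $\sigma_{\min}(G)\ge\sqrt a-\sqrt{a'}-t$.

**Factorization** [8, Chapter 12]. A monic quadratic matrix polynomial with Hermitian coefficients that is positive definite for every real $\lambda$ can be written as $(\lambda I-W^*)(\lambda I-W)$ for some complex matrix $W$.

**Harmonic measure** [16]. Let $\omega_z$ be the harmonic measure of the complement of $[\gamma,1]$ in the Riemann sphere, and let $g$ be the Green function with pole at infinity. A polynomial $\phi$ of degree at most $2m$ satisfies

$$\log|\phi(z)|\le\int\log|\phi|\,d\omega_z+2m\,g(z). \tag{5}$$

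Here $g(0)=\log\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\le3\sqrt\gamma$. The map $z\mapsto1/z$ takes $\omega_0$ to the arcsine law on $[1,1/\gamma]$. Thus $\omega_0$ is the law of

$$\lambda(\psi)=\frac1{1+(\gamma^{-1}-1)\sin^2\psi},\qquad \psi\text{ uniform on }[0,\pi/2]. \tag{6}$$

Let $h(\Lambda)$ be the largest $\omega_0$-measure of an interval between consecutive points of $\Lambda$. Comparing (3) with (6) gives $h(\Lambda_N)=1/N$. The next lemma combines (5) with the argument behind Koksma's quadrature inequality.

**Lemma 3.1.** *Let $\phi$ be a polynomial of degree at most $2m$ that is positive on $\mathbb R$. For every complex $z$ with $|z|\le\gamma/2$,*

$$\log|\phi(z)|\le\max_\Lambda\log\phi+3h(\Lambda)\,\mathbf{var}(\log\phi)+18m\sqrt\gamma .$$

*Proof.* Harnack's inequality in the disc $|z|<\gamma$ gives $\omega_z\le3\omega_0$ and $g(z)\le3g(0)$. On an interval between consecutive points of $\Lambda$, the function $\log\phi$ exceeds $\max_\Lambda\log\phi$ by at most its variation on that interval. Each such interval has $\omega_z$-measure at most $3h(\Lambda)$. Sum over the intervals and apply (5). □

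### 3.2 Solvers with unrestricted memory

Take a solver for Problem S or L, and let $U$ be Haar distributed. By averaging, we can fix a seed for which the solver succeeds with probability at least $1/2$ over $U$. Set

$$m=R\ell+k+1\le3R\ell .$$

List the vector $b$, the columns of $X^{(1)},\dots,X^{(R)}$, and the output columns, in that order. In Problem S, use $b=e_1$. Assign $b$ to round $1$ and the output to round $R+1$. Apply the Gram–Schmidt process to this list. When a vector depends on its predecessors, choose a new orthogonal unit vector by a fixed rule. We will always have $m\le n$, so this gives

$$Q=[q_1,\dots,q_m],\qquad Q^{\mathrm T}Q=I,\qquad q_1=b.$$

Write $s\prec t$ if index $s$ belongs to an earlier round than index $t$. By induction, $q_t$ is a function of the vectors $Kq_s$ with $s\prec t$.

Put $\tilde Q=U^{\mathrm T}Q$. For a matrix with $n$ rows, a subscript $\lambda$ selects the rows $i$ with $D_{ii}=\lambda$. The following version of the reduction in [5] keeps track of the pencil that generates the queries.

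**Lemma 3.2.** *On an enlarged probability space, there are a Gaussian matrix $Z\in\mathbb R^{n\times m}$, random numbers $\nu_1,\dots,\nu_m\ge0$ with $\nu_1=1/\|Ze_1\|$, and random strictly upper triangular matrices $E_0,E_1$ such that*

$$P(\lambda)=\mathbf{diag}(\nu_1,\dots,\nu_m)\,(I-E_0-\lambda E_1)^{-1}$$

*is a matrix polynomial of degree at most $R$, and*

$$\tilde Q_\lambda=Z_\lambda P(\lambda)\quad\text{for every eigenvalue }\lambda\text{ of }D. \tag{7}$$

*Proof.* We reveal $U$ one vector at a time. In each round, first reveal the vectors $\tilde q_t=U^{\mathrm T}q_t$ in order, and then reveal the responses $Kq_t=U(D\tilde q_t)$. Each revelation applies $U$ or $U^{\mathrm T}$ to a vector that is already known.

At any moment, the revealed data specify $U^{\mathrm T}$ as an isometry from a subspace $\mathcal V$ onto a subspace $\tilde{\mathcal V}$. By induction and the invariance of Haar measure, its restriction to $\mathcal V^\perp$ is conditionally a uniformly distributed isometry onto $\tilde{\mathcal V}^\perp$. Just before $\tilde q_t$ is revealed,

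$$\tilde{\mathcal V}=\mathbf{span}\big(\{\tilde q_s:s<t\}\cup\{D\tilde q_s:s\prec t\}\big).$$

Let $v$ be the component of $q_t$ in $\mathcal V^\perp$. If $v\ne0$, then $U^{\mathrm T}v/\|v\|$ is conditionally uniform on the unit sphere of $\tilde{\mathcal V}^\perp$. Multiply it by an independent chi variable with $\dim\tilde{\mathcal V}^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $\tilde{\mathcal V}$. Call the result $z_t$. If $v=0$, let $z_t$ be an independent Gaussian vector.

In either case $z_t$ is standard Gaussian conditionally on the past, so $Z=[z_1,\dots,z_m]$ is Gaussian. By construction, there are coefficients such that

$$\tilde q_t=\nu_tz_t+\sum_{s<t}(E_0)_{st}\,\tilde q_s+\sum_{s\prec t}(E_1)_{st}\,D\tilde q_s,$$

with $\nu_t\ge0$ and $\nu_1=1/\|z_1\|$. Set the remaining entries of $E_0$ and $E_1$ to zero. Selecting the rows with eigenvalue $\lambda$ gives (7).

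Finally, expand the inverse in $P$ as a finite Neumann series. In a nonzero term the indices increase, and every factor $E_1$ passes to a later round. There are $R+1$ rounds, so the degree is at most $R$. □

The polynomial $P$ depends on $Z$. We use no independence between them.

**Assumption 3.1.** *The multiplicities satisfy $d\ge\max\{16m,\ 64\log n\}$.*

Under this assumption $n\ge2d$ forces $n>800$. The inequalities

$$\sigma_{\min}(Z_\lambda)\ge\tfrac12\sqrt d\quad(\lambda\in\Lambda),\qquad \|Z\|\le2\sqrt n,\qquad \|Z_0\|\le5\sqrt m \tag{8}$$

then hold together, except with probability at most $ne^{-d/32}+e^{-9n/32}+e^{-9/2}<0.05$. The last inequality is needed only in Problem S. Since $\|\tilde Q_\lambda\|\le1$, (7) and (8) imply

$$\|P(\lambda)\|\le2/\sqrt d\qquad(\lambda\in\Lambda). \tag{9}$$

**Lemma 3.3.** *Suppose that (8) holds and the solver succeeds. Then there is a real $m\times k$ matrix polynomial $Y$ of degree at most one such that $\|P(\lambda)Y(\lambda)\|\le1$ on $\Lambda$, while $P(0)Y(0)$ has at least $\lceil k/3\rceil$ singular values that are at least $\sqrt{d/(400m)}$.*

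*Proof.* In Problem S, let $X$ be the output and take $Y=\frac12\sqrt d\,Q^{\mathrm T}X$. The bound on $\Lambda$ follows from (9). The singular values of $U_k^{\mathrm T}X$ are at most one, so by (2) at least $k/3$ of them are at least $1/2$. Since $X=QQ^{\mathrm T}X$,

$$Z_0P(0)Y=\tfrac12\sqrt d\;U_k^{\mathrm T}X .$$

The claim follows from $\|Z_0\|\le5\sqrt m$.

In Problem L, let $x$ be the output and take $Y(\lambda)=\frac12\sqrt{nd}\,(e_1-\lambda Q^{\mathrm T}x)$. For $\lambda\in\Lambda$,

$$Z_\lambda P(\lambda)Y(\lambda)=\tfrac12\sqrt{nd}\,\big(U^{\mathrm T}(b-Kx)\big)_\lambda .$$

The right side has norm at most $\frac12\sqrt d$, which gives the bound on $\Lambda$. Also $P(0)e_1=\nu_1e_1$ and $\nu_1\ge1/(2\sqrt n)$, so $\|P(0)Y(0)\|\ge\sqrt d/4$. □

### 3.3 Solvers with limited memory

A polynomial can be small on $\Lambda$ and enormous between its points. Exact Krylov methods benefit from this freedom. Our main reduction shows that using it costs memory.

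**Theorem 3.1.** *Suppose that a solver with $R$ rounds, width $\ell$ and $M<\infty$ bits solves Problem S or L, and that Assumption 3.1 holds with $m=R\ell+k+1$. Then there is a real polynomial $\phi$ of degree $2m$, with $\phi\ge1$ on $\mathbb R$, such that*

$$\max_\Lambda\log\phi\le2k,\qquad \log\phi(0)\ge\Big\lceil\frac k3\Big\rceil\log\frac d{400m}, \tag{10}$$

*and*

$$\mathbf{var}(\log\phi)\le C\Big(\frac{RM}n+m\log n\Big). \tag{11}$$

*Consequently,*

$$h(\Lambda)\Big(\frac{RM}n+m\log n\Big)+m\sqrt\gamma\ \ge\ c\,k\log\frac d{Cm}. \tag{12}$$

The proof rests on two lemmas. The first bounds the number

$$\nu:=\nu_1\cdots\nu_m=\det P(\lambda),$$

which does not depend on $\lambda$. The second converts a determinant bound into a variation bound.

**Lemma 3.4.** *Under Assumption 3.1, outside an event of probability at most $e^{-n}$, the inequalities (8) imply that $\nu>0$ and*

$$\log\nu^{-2}\le6RM/n+6+m\log(4n^2).$$

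*Proof.* Put $\beta_\lambda=\lfloor d_\lambda/4\rfloor$ and $\beta=\sum_{\lambda\in\Lambda}\beta_\lambda$. Then $\beta\ge(n-k)/5\ge n/6$. For $V\in\mathbb R^{n\times m}$, define

$$\Delta(V)=\prod_{\lambda\in\Lambda}\det(V_\lambda^{\mathrm T}V_\lambda)^{-\beta_\lambda}\in(0,\infty].$$

Let $G\in\mathbb R^{n\times m}$ be Gaussian. Its blocks $G_\lambda$ are independent, and $\det(G_\lambda^{\mathrm T}G_\lambda)$ is a product of independent chi-square variables with $r=d_\lambda-m+1,\dots,d_\lambda$ degrees of freedom. Each such $r$ satisfies $r-2\beta_\lambda\ge1$, so

$$\mathbb E\,(\chi_r^2)^{-\beta_\lambda}=\frac1{(r-2)(r-4)\cdots(r-2\beta_\lambda)}\le1.$$

Hence $\mathbb E\Delta(G)\le1$.

The polar factor $V=G(G^{\mathrm T}G)^{-1/2}$ is uniformly distributed among matrices with orthonormal columns, and is independent of $G^{\mathrm T}G$. Moreover, $\Delta(G)=\Delta(V)\det(G^{\mathrm T}G)^{-\beta}$. Jensen's inequality and $\mathbb E\det(G^{\mathrm T}G)\le n^m$ give

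$$\mathbb E\Delta(V)\le n^{m\beta}.$$

For each fixed matrix $Q'$ with $m$ orthonormal columns, $U^{\mathrm T}Q'$ has the law of $V$. The solver's matrix $Q$ is a function of $(S^{(1)},\dots,S^{(R)})$. It therefore belongs to a fixed collection of at most $2^{RM}$ matrices. By Markov's inequality and a union bound over this collection,

$$\Delta(\tilde Q)\le2^{RM}e^n\,n^{m\beta}$$

except with probability $e^{-n}$. On the other hand, (7) and (8) give

$$\det(\tilde Q_\lambda^{\mathrm T}\tilde Q_\lambda)=\nu^2\det(Z_\lambda^{\mathrm T}Z_\lambda)\le\nu^2(4n)^m\qquad(\lambda\in\Lambda).$$

Thus $\nu>0$ and $\Delta(\tilde Q)\ge(\nu^2(4n)^m)^{-\beta}$. Compare the two bounds on $\Delta(\tilde Q)$, take logarithms, and divide by $\beta$. □

**Lemma 3.5.** *Let $H(\lambda)=H_0+\lambda H_1+\lambda^2H_2$ have real symmetric coefficients of order $m$. If $H_2\succeq I$ and $H(\lambda)\succeq I$ for all real $\lambda$, then*

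$$\mathbf{var}(\log\det H)\le4m\log2+2\log\det H_2 .$$

*Proof.* Apply the factorization of Section 3.1 to $H_2^{-1/2}H(\lambda)H_2^{-1/2}$, and put the factor in Schur form. This gives a unitary $V$ and an upper triangular $W$ such that, for all real $\lambda$,

$$(\lambda I-W)^*(\lambda I-W)=V^*H_2^{-1/2}H(\lambda)H_2^{-1/2}V\succeq V^*H_2^{-1}V .$$

Write $V^*H_2^{-1}V=\Gamma^*\Gamma$, where $\Gamma$ is upper triangular with positive diagonal. Then

$$\Gamma_{ii}\le1,\qquad \prod_i\Gamma_{ii}^{-2}=\det H_2,\qquad \|\Gamma(\lambda I-W)^{-1}\|\le1 .$$

The last matrix is triangular, with diagonal entries $\Gamma_{ii}/(\lambda-W_{ii})$. Therefore

$$|\lambda-W_{ii}|\ge\Gamma_{ii}\qquad\text{for every real }\lambda .$$

On $[0,1]$, the function $|\lambda-W_{ii}|$ has at most two monotone pieces, and its maximum exceeds its minimum by at most one. Hence

$$\mathbf{var}\big(\log|\lambda-W_{ii}|\big)\le2\log(1+1/\Gamma_{ii})\le2\log(2/\Gamma_{ii}).$$

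Since $\log\det H(\lambda)=\log\det H_2+2\sum_i\log|\lambda-W_{ii}|$, summing over $i$ proves the lemma. □

*Proof of Theorem 3.1.* With positive probability, the solver succeeds, (8) holds, and the conclusion of Lemma 3.4 holds. Fix such an outcome.

Since $\nu>0$, the matrix $P(\lambda)$ is invertible, and Lemma 3.2 shows that $P(\lambda)^{-1}$ has degree at most one. With $Y$ from Lemma 3.3, define

$$F(\lambda)=\big[\,P(\lambda)^{-1},\ I,\ \lambda I,\ Y(\lambda)\,\big]=F_0+\lambda F_1,\qquad H(\lambda)=F(\lambda)F(\lambda)^{\mathrm T}.$$

Then $H$ is quadratic, $H(\lambda)\succeq I$ on $\mathbb R$, and $H_2=F_1F_1^{\mathrm T}\succeq I$. Set

$$\phi(\lambda)=\nu^2\det H(\lambda)=\det\Big(I+(1+\lambda^2)PP^{\mathrm T}+(PY)(PY)^{\mathrm T}\Big),$$

where $P$ and $Y$ are evaluated at $\lambda$. This polynomial has degree $2m$ and is at least one on $\mathbb R$.

For $\lambda\in\Lambda$, use (9) and the inequality $\log\det(I+S)\le\mathbf{trace}(S)$ for $S\succeq0$. They give $\log\phi(\lambda)\le8m/d+k\le2k$. At zero, drop the term containing $PP^{\mathrm T}$ and use the singular values supplied by Lemma 3.3. This proves (10).

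Next, $F_1=(F(1)-F(\gamma))/(1-\gamma)$ and $\gamma\le1/2$, so $H_2\preceq8(H(1)+H(\gamma))$. Both $1$ and $\gamma$ belong to $\Lambda$, and therefore

$$\det\big(H(1)+H(\gamma)\big)=\det H(1)\,\det H(\gamma)\,\det\big(H(1)^{-1}+H(\gamma)^{-1}\big)\le e^{4k}\nu^{-4}\,2^m .$$

It follows that $\log\det H_2\le m\log16+4k+2\log\nu^{-2}$. Lemmas 3.4 and 3.5 now give (11).

Finally, take $C=400e^6$ in (12). If $d\le Cm$, there is nothing to prove. Otherwise, (10) and Lemma 3.1 at $z=0$ give

$$\frac k3\log\frac d{Cm}\le3h(\Lambda)\,\mathbf{var}(\log\phi)+18m\sqrt\gamma ,$$

and (11) completes the proof. □

### 3.4 Remarks on the lower bound

Memory enters only through the count of at most $2^{RM}$ possible matrices $Q$. Theorem 3.1 therefore remains true if the solver may reread all of its earlier states. In that form, it bounds the total number of bits that must be extracted from the products.

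The theorem does not distinguish between many vectors with short words and a few vectors with long words. Algorithm 2 spends its memory on word length. On the family $\Lambda_N$, Theorem 4.1 below shows that no other use of the same bits does better by more than a constant factor.

High multiplicity is essential to the proof, since it gives (9). We obtain no lower bound for isolated simple eigenvalues, and no bound exceeding $n$ matrix-vector products. Algorithms that read the entries of the matrix directly are outside the model.

## 4 Two Families of Test Matrices

### 4.1 A sharp tradeoff

**Theorem 4.1.** *There are absolute constants $N_0$ and $C_0$ with the following property. Let*

$$N\ge N_0,\qquad \ell\ge k,\qquad (\ell N)^3\le n\le2^N,\qquad C_0\,n\ell\log n\le M\le\infty .$$

*Let $\Lambda=\Lambda_N$, with every $d_\lambda\ge n/(2N)$. For both Problem S and Problem L, the least number of rounds of a solver with width $\ell$ and $M$ bits is*

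$$\Theta\left(\sqrt{N\log n}+\frac{knN\log n}{M}\right), \tag{13}$$

*with absolute implied constants. The lower bound already holds for $M\ge n\ell\log n$.*

The second term comes from Theorem 3.1. The first needs the following growth estimate.

**Lemma 4.1.** *Let $f$ be a real polynomial of degree at most $r$, where $1\le r\le N/920$. If $|f|\le1$ on $\Lambda_N$, then $|f(0)|\le2\exp(Cr^2/N)$.*

*Proof.* Assume $f\ne0$, and set $J=230r\le N/4$. Substitute $\lambda=\gamma+(\lambda_J-\gamma)v^2$ and define

$$\tilde f(v)=f(\lambda)(1-v^2)^{7r},\qquad \mu=\max_{|v|\le1}|\tilde f(v)| .$$

This polynomial has degree at most $16r$ in $v$, and at most $8r$ in $\lambda$.

Let $\mu_0$ be the maximum of $|f|$ for $0\le v^2\le1/4$. Chebyshev's extremal property gives $|f|\le T_r(7)\mu_0\le14^r\mu_0$ for $|v|\le1$. Thus $|\tilde f|\le(14/128)^r\mu_0$ for $1/2\le v^2\le1$, whereas $\mu\ge(3/4)^{7r}\mu_0$. Since $(3/4)^7>14/128$, the maximum $\mu$ is attained at some $v_*\in[0,1/\sqrt2]$.

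We next locate the points of $\Lambda_N$ in the variable $v$. With $\lambda(\psi)$ as in (6), put $y(\psi)=\cos\psi\,\sqrt{\lambda(\psi)}$. Direct calculation gives

$$\lambda(\psi)-\gamma=(1-\gamma)y(\psi)^2,\qquad |y'(\psi)|=N^2\sin\psi\;\lambda(\psi)^{3/2}\le\frac1{N\sin^2\psi}.$$

Write $\psi_j=\pi j/2N$. For $J\le j\le N$, the point $\lambda_j$ corresponds to $v_j=y(\psi_j)/y(\psi_J)$. These values decrease from $1$ to $0$. We have $|y'|\le N/J^2$ on $[\psi_J,\pi/2]$, and $y(\psi_J)\ge\cos(\pi/8)/(2J)$ by (4). Consecutive values $v_j$ therefore differ by at most $5/J$.

Choose $v_j\le v_*$ within distance $5/J$. Bernstein's inequality gives $|\tilde f'|\le16\sqrt2\,r\mu\le23r\mu$ on $[0,1/\sqrt2]$. Hence $\mu\le1+115r\mu/J=1+\mu/2$, so $\mu\le2$.

At $\lambda=0$ we have $v^2<0$, so the factor $(1-v^2)^{7r}$ is at least one. Put $a=\sqrt{\gamma/\lambda_J}\le2J/N\le1/2$. Chebyshev's growth bound outside $[\gamma,\lambda_J]$ gives

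$$|f(0)|\le2\Big(\frac{1+a}{1-a}\Big)^{8r}\le2\exp(48rJ/N).\qquad\square$$

*Proof of Theorem 4.1.* For the upper bound, apply Proposition 2.1 with

$$J=\min\Big\{\big\lceil\sqrt{N\log n}\,\big\rceil,\ \big\lfloor cM/(nk)\big\rfloor\Big\}.$$

If $c$ is small and $C_0$ is large, then $1\le J\le N$ and the algorithm fits in $M$ bits. Its number of rounds is of the order (13).

For the lower bounds, take $d=n/(2N)$. Whenever $m\le\ell N$,

$$\frac dm\ge\frac n{2\ell N^2}\ge\frac12n^{1/3}, \tag{14}$$

and Assumption 3.1 holds if $N_0$ is large.

We first prove that $RM\ge c\,knN\log n$ for finite $M$. The assumption $M\ge n\ell\log n$ gives $m\log n\le3RM/n$. If $m>\ell N$, this already proves the claim. Otherwise, apply (12) with $h(\Lambda_N)=\sqrt\gamma=1/N$. Its left side is at most $7RM/(nN)$, and by (14) its right side is at least $ck\log n$.

It remains to prove that $R\ge c\sqrt{N\log n}$, whatever the memory. Put $r=R+1\le2R$. If $r>N/920$, the claim follows from $\log n\le N$. Otherwise $m\le3R\ell\le\ell N$, and we can fix a successful outcome for which (8) holds. The matrix polynomial $PY$ from Lemma 3.3 has degree at most $r$ and norm at most one on $\Lambda_N$. Applying Lemma 4.1 to $v^{\mathrm T}PYw$ for unit vectors $v$ and $w$ gives

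$$\sqrt{d/(400m)}\le\|P(0)Y(0)\|\le2\exp(Cr^2/N).$$

Together with (14), this yields $r^2\ge cN\log n$. □

### 4.2 Finite termination

In exact arithmetic, the Lanczos and CG methods terminate after at most as many products as there are distinct eigenvalues. Our second family measures the memory that this property requires.

Set $\delta=1/(8N^2)$. Let $\xi_0,\dots,\xi_N$ be the extreme points of $T_N$ on $[-1,1]$, mapped affinely to $[\delta/N^2,\delta]$. Define

$$\Lambda_N'=\Lambda_N\cup\{\xi_0,\dots,\xi_N\}.$$

This set has $2N+2$ points, and its smallest point is $1/(8N^4)$.

**Theorem 4.2.** *Let $N$ exceed a sufficiently large absolute constant, and let $n\ge N^2$ and $k=\ell=1$. Take $\Lambda=\Lambda'_N$, with every $d_\lambda\ge n/(3N)$. A solver for Problem S or L with $M\ge n\log n$ bits needs*

$$R\ge c\,\min\Big\{\frac nN,\ \frac{nN^2}M\Big\}$$

*matrix-vector products.*

*Proof.* We may assume $M<\infty$. Take $d=n/(3N)$, so that $d\ge\sqrt n/3\ge64\log n$. If $d/(400m)\le10e^2$, then $m\le3R$ gives $R\ge cn/N$. Otherwise Assumption 3.1 holds, and Theorem 3.1 supplies a polynomial with

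$$1\le\phi\le e^2\ \text{ on }\Lambda'_N,\qquad \phi(0)>10e^2 .$$

We claim that

$$3\,\mathbf{var}(\log\phi)+18m>N^2. \tag{15}$$

Suppose not. Lemma 3.1, applied to the subset $\Lambda_N$, gives $|\phi(z)|\le e^{2+N}$ on the circle $|z|=1/(2N^2)=4\delta$. Let $f$ be the polynomial of degree at most $N$ that interpolates $\phi$ at the points $\xi_i$. Hermite's remainder formula gives

$$|\phi(0)-f(0)|=\left|\frac1{2\pi\mathrm i}\oint_{|z|=4\delta}\frac{\phi(z)}z\prod_{i=0}^N\frac{-\xi_i}{z-\xi_i}\,dz\right|\le e^{2+N}3^{-N-1}\le e^2 .$$

Zero lies outside the interpolation interval, so the Lagrange basis polynomials alternate in sign there. The transformed Chebyshev polynomial also alternates between $1$ and $-1$ at the nodes. The absolute values of the basis polynomials at zero therefore sum to

$$T_N\Big(\frac{1+N^{-2}}{1-N^{-2}}\Big)\le\Big(\frac{1+1/N}{1-1/N}\Big)^N\le9 .$$

Thus $|f(0)|\le9e^2$ and $\phi(0)\le10e^2$, a contradiction.

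Combining (15) with (11) and $m\log n\le3RM/n$ gives $RM/n\ge cN^2$. □

Fix a constant $L$, and suppose that $n$ is at least a sufficiently large multiple of $LN^2$. By Theorem 4.2, a solver with $M\ge n\log n$ that uses at most $LN$ products needs $M\ge cnN/L$. When $n$ is proportional to $N^2$, this is $\Omega(n^{3/2})$ bits. Solvers with fewer than $n\log n$ bits are then excluded as well, because their states can be padded.

The bound is nearly attained. One Richardson step with step size $1/\lambda$ for each $\lambda\in\Lambda'_N$ annihilates all unwanted components in $2N+2$ products. Each step amplifies errors by at most $8N^4$, so $O(n(N\log N+\log n))$ bits suffice.

### 4.3 Consequences for LMSVD

Consider LMSVD with memory length $p$, at most $k$ guard vectors, and words of $w\ge\log n$ bits. Suppose that each product is formed exactly and then rounded. An iteration consists of two rounds of Algorithm 1, and the state occupies $O((p+1)knw)$ bits. On the matrices of Theorem 4.1, solving Problem S therefore takes

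$$\Omega\left(\frac{\gamma^{-1/2}\log n}{(p+1)\,w}\right)$$

iterations. For fixed $p$ and $w=O(\log n)$, this is $\Omega(\gamma^{-1/2})$, within a logarithmic factor of Chebyshev acceleration. Block Lanczos in exact arithmetic needs only $O(\gamma^{-1/4}\sqrt{\log n})$ steps. No change of search subspace, restarting rule or compression scheme within the same storage can close this gap.

## 5 Conclusions

For matrices accessed through products, the superlinear convergence of exact Krylov methods can require much more than a few vectors of ordinary word length. On one explicit family with highly repeated singular values, we have determined the optimal number of block products up to constant factors, from a few stored blocks to unlimited memory. On another, finite termination within a constant factor requires $\Omega(n^{3/2})$ bits. Both conclusions also hold for positive definite linear systems.

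Two questions remain. Our proof charges a solver only for the bits that it writes, and an argument that also charges for what it forgets might give a separation larger than quadratic. It would also be valuable to know whether a comparable tradeoff holds for spectra without repeated or tightly clustered eigenvalues.
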